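# Superlinear Convergence of an Adaptive Cyclic Barzilai-Borwein Method in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai, Hager, Schittkowski and Zhang proposed to reuse a Barzilai-Borwein (BB) stepsize until the step and the change in the gradient are nearly parallel, or until a cap on the cycle length is reached. We analyze this rule with one change: after the cap, a fixed default stepsize is used until the angle test is passed. Let the test tighten and the cap grow as the gradient decreases, and add a watchdog safeguard. The method then converges R-superlinearly for every strongly convex function on $\Re^n$ with Lipschitz gradient and Hölder continuous Hessian, for every $n$ and from every starting point. For any $q<2$, the parameters can be chosen so that the error is $O(\exp(-k^q))$. In Hilbert space, a slower tightening of the test gives a convergence factor no larger than the worst-case factor of conjugate gradients for the Hessian at the solution. For quadratics with known spectral bounds of ratio $\kappa$, a variant with a stepsize-dependent cap reduces the gradient by a factor $\tau$ in $O(\kappa^a(\log^3\kappa+\log(1/\tau)))$ iterations. Here $a=2/3$ is admissible for the original test threshold $0.95$, and any $a>1/2$ is admissible for a threshold close enough to $1$.

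**Key words:** unconstrained optimization, gradient method, cyclic Barzilai-Borwein method, superlinear convergence, asymptotic convergence factor.

**AMS(MOS) subject classifications.** 90C30, 65K05, 65F10.

## 1 Introduction

We consider the problem

$$\min f(x),\qquad x\in X, \tag{1.1}$$

where $X$ is $\Re^n$ or a real separable Hilbert space, with inner product written $u^{\mathsf T}v$. Our subject is the speed that the gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k), \tag{1.2}$$

can reach by reusing the stepsize of Barzilai and Borwein [2],

$$\alpha_{k+1}^{BB}=\frac{s_k^{\mathsf T}s_k}{s_k^{\mathsf T}y_k},\qquad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k. \tag{1.3}$$

The BB method recomputes (1.3) at each iteration. On strongly convex quadratics it is R-linearly convergent [1, 8], and in two dimensions it is R-superlinear apart from exceptional starting points [2]. Its limitations are now known. Yang and Yuan [20] show that its worst-case convergence factor is the steepest descent factor $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number. Li, Jiang and Hong [14] exhibit, for each $n\ge4$, an open set of quadratics and starting points on which it is not superlinear.

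The idea of keeping a stepsize for $m$ iterations goes back to [10]. Dai and Fletcher [6] predicted that this makes steepest descent superlinear when $m>n/2$. Dai, Hager, Schittkowski and Zhang [7] proved local R-linear convergence of the cyclic BB (CBB) method for nonlinear functions, and observed superlinear convergence on quadratics when $m>n/2\ge3$. Gu [12] has proved the prediction of [6], with a doubly exponential rate, for quadratics and almost every starting point. The exceptional set cannot be removed [15]. Gu [13] also treats CBB for $n=2$ and cyclic methods based on Ritz values. All of these superlinear results concern quadratics, and all exclude some starting points.

A second proposal in [7] is to let the iteration choose its own cycle length. A cycle ends when

$$s_k^{\mathsf T}y_k\ \ge\ \beta\,\|s_k\|\,\|y_k\|\ >\ 0, \tag{1.4}$$

where $\beta<1$, or when its length reaches a cap $\overline M$. The motivation is that (1.4) detects a gradient close to an eigenvector of the Hessian. The rule performed well in experiments, but no rate was proved for it.

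We show that the test (1.4) yields the best asymptotic convergence factor that a Krylov method can guarantee. For a compact set $E\subset(0,\infty)$, put

$$\rho(E)=\lim_{k\to\infty}\Big(\min_{\deg P\le k,\ P(0)=1}\ \max_{\lambda\in E}|P(\lambda)|\Big)^{1/k}. \tag{1.5}$$

We use the following classical facts [9, 17, 19]. If $E$ has logarithmic capacity zero, and in particular if $E$ is countable, then $\rho(E)=0$. Otherwise $\rho(E)=\exp(-G(0,\infty))$, where $G$ is the Green function of the complement of $E$ in the Riemann sphere. In all cases $\rho(E)\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\max E/\min E$. Green functions are symmetric and conformally invariant, and the map $z\mapsto1/z$ exchanges $0$ and $\infty$ and preserves sets of capacity zero. Hence

$$\rho(E^{-1})=\rho(E),\qquad E^{-1}=\{1/\lambda:\lambda\in E\}. \tag{1.6}$$

Our method differs from the rule of [7] in what it does at the cap: it switches to a fixed default stepsize and continues to wait for (1.4). In the main result, Theorem 4, $\beta$ tends to $1$ and $\overline M$ grows by explicit formulas that involve neither the dimension nor the spectrum, and a watchdog test replaces the line search. At a minimizer where the Hessian is positive definite and Hölder continuous, the convergence factor is at most $\rho(E)$, where $E$ is the spectrum of the Hessian. Thus convergence is R-superlinear in every finite dimension. It is also R-superlinear for compact perturbations of the identity, as Winther [21] proved for linear conjugate gradients. For a generic Hessian in $\Re^n$, the default stepsize is needed only finitely often. To our knowledge, this is the first superlinear convergence theorem for a BB-type method that covers nonquadratic functions in arbitrary dimension, and it has no exceptional starting points.

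On quadratics, gradient methods can also be accelerated by prescribing the distribution of the stepsizes, using the arcsine law [18] or Leja points [4] on an estimated spectral set. Approximate eigenvectors are combined with Lanczos projections in [5]. The method studied here keeps no model of the spectrum, only its current stepsize and a few counters and reference values.

Section 2 gives the cycle rule and the estimate on which everything rests. In Section 3 we treat quadratics, compare the method with conjugate gradients, and obtain a complexity bound for fixed $\beta$. Section 4 contains the local and global results for nonlinear functions.

## 2 The cycle rule and a basic estimate

### 2.1. The cycle rule

Write $\beta=(1+\epsilon^2)^{-1/2}$ with $0<\epsilon<1$. The test (1.4) says that the angle between $s_k$ and $y_k$ is acute, with tangent at most $\epsilon$. For an acute angle, this tangent equals $\|s_k-\alpha^{BB}_{k+1}y_k\|/\|s_k\|$, and the sine equals $\min_{t>0}\|s_k-ty_k\|/\|s_k\|$. Consequently,

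$$\text{(1.4) implies}\quad \|s_k-\alpha_{k+1}^{BB}y_k\|\le\epsilon\|s_k\|, \tag{2.7}$$

$$\text{(1.4) holds if}\quad \|s_k-ty_k\|\le\tfrac{\epsilon}{2}\|s_k\|\ \text{ for some } t>0. \tag{2.8}$$

Let $\overline M\ge1$ be an integer and $\bar\alpha>0$ a default stepsize. The first cycle begins with $\alpha_0=\bar\alpha$. After iteration $k$ we proceed as follows.

**Cycle rule**

C1. If (1.4) holds, begin a new cycle with $\alpha_{k+1}=\alpha_{k+1}^{BB}$.

C2. Otherwise, if fewer than $\overline M$ iterations have been made in the current cycle, set $\alpha_{k+1}=\alpha_k$.

C3. Otherwise, continue the current cycle with $\alpha_{k+1}=\bar\alpha$.

As long as the cap is not reached, this is the iteration given by rules R1 and R2 of [7, Sect. 4.2], without the line search and the auxiliary bounds on the step. We stop if $g_k=0$ and regard the sequence as constant from then on. The proofs ignore this trivial case.

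Consider $K$ consecutive iterations, renumbered $0,\dots,K-1$. Let $J$ be the set of those whose stepsize was computed by C1 after one of these iterations, and possibly passed on by C2. Every other iteration either inherits $\alpha_0$ and is among the first $\overline M$, or receives $\bar\alpha$ from C3. Suppose that each block of consecutive iterations of the last kind has length at most $T$. Each block, except possibly the first, is immediately preceded by $\overline M$ members of $J$. Hence $K\le\overline M+T+|J|(1+T/\overline M)$, that is,

$$|J|\ \ge\ \frac{\overline M}{\overline M+T}\,K-\overline M. \tag{2.9}$$

From now on, $H$ is a bounded self-adjoint operator whose spectrum has extreme points $0<\lambda_{\min}\le\lambda_{\max}$. A vector $u$ is *$\epsilon$-aligned* if $u=0$ or

$$\|(I-tH)u\|\le\epsilon\|u\|\quad\text{for } t=u^{\mathsf T}u/u^{\mathsf T}Hu.$$

For a quadratic with Hessian $H$, the test (1.4) holds exactly when $g_k$ is $\epsilon$-aligned.

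Repeating a stepsize need not produce alignment. If $H=\operatorname{diag}(1,\kappa)$, $g_0=(1,1)^{\mathsf T}$ and the first stepsize is the exact one, $2/(1+\kappa)$, then every BB stepsize has this same value. The iterates follow the steepest descent zigzag whatever the cycle lengths are. This is the reason for the default stepsize, and the first lemma lists stepsizes that do produce alignment. When the spectrum is finite, we call $\alpha$ *$\gamma$-separating*, $\gamma>1$, if for any two distinct eigenvalues the larger of the two numbers $|1-\alpha\lambda|$ is at least $\gamma$ times the smaller.

**Lemma 1.** *Let $u_j=(I-\alpha H)^ju_0$ with $\alpha>0$, and suppose that none of $u_0,\dots,u_{T-1}$ is $\epsilon$-aligned.*

(a) *If $\alpha\lambda_{\max}\le1$, then $T\le1/(\epsilon^2\alpha\lambda_{\min})$.*

(b) *If $\alpha\lambda_{\min}\ge1$, then $T\le\log(\alpha\lambda_{\max})/\log(1+\epsilon^2)$.*

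(c) *If the spectrum is finite and $\alpha$ is $\gamma$-separating, then $T\le c\log(2/\epsilon)$, where $c$ depends only on $\gamma$ and the spectrum.*

**Proof.** Let $D=I-\alpha H$ in case (a) and $D=\alpha H-I$ in case (b), so that $D$ is positive semidefinite. Let $p_j$ and $q_j$ be the Rayleigh quotients of $\alpha H$ and $D$ at $u_j$. Nonalignment means that

$$v_j:=\|(D-q_jI)u_j\|^2/\|u_j\|^2>\epsilon^2p_j^2.$$

In particular $q_j>0$ and $u_{j+1}\ne0$. By the Cauchy-Schwarz inequality,

$$q_{j+1}=\frac{u_j^{\mathsf T}D^3u_j}{u_j^{\mathsf T}D^2u_j}\ \ge\ \frac{u_j^{\mathsf T}D^2u_j}{u_j^{\mathsf T}Du_j}=q_j+\frac{v_j}{q_j}.$$

In case (a), $q_j=1-p_j\le1$. Thus $p_{j+1}\le p_j-\epsilon^2p_j^2$, and so $1/p_{j+1}\ge1/p_j+\epsilon^2$. The bound follows from $p_T\ge\alpha\lambda_{\min}$. In case (b), $q_j=p_j-1\le p_j$. Thus $p_{j+1}\ge(1+\epsilon^2)p_j$, while $p_0\ge1$ and $p_T\le\alpha\lambda_{\max}$.

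In case (c), let there be $d$ distinct eigenvalues, and put $\theta=\epsilon\lambda_{\min}/(\sqrt d\,\lambda_{\max})$. Suppose that the component of $u$ in the eigenspace of $\lambda$ has norm at least $1/\theta$ times that of each other component. Then $\|(H-\lambda I)u\|\le\epsilon\lambda_{\min}\|u\|$. Replacing $\lambda$ by the Rayleigh quotient does not increase the left side, so $u$ is aligned. Therefore, for each $j<T$, two components of $u_j$ are nonzero and have a norm ratio in $[\theta,1/\theta]$. For a given pair of components, this happens for at most $1+2\log(1/\theta)/\log\gamma$ values of $j$. □

### 2.2. Stepsizes that pass the test

A stepsize accepted by C1 is aimed at a part of the spectrum that recently carried a fixed fraction of the gradient. We will show that, among the parts at which steps have been aimed, at least one has been reduced at nearly the optimal rate. At the moment when that part was last selected, the whole gradient must have been reduced by a comparable amount.

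The next lemma makes this last deduction. Its hypothesis (2.10) is a quantitative form of the strict semimonotonicity used in complementarity theory. The induction on the number of labels is in the spirit of the oscillation estimates for reflection problems in [3].

**Lemma 2.** *Let $(A_{\mu\nu})$ be an $N\times N$ matrix with $|A_{\mu\nu}|\le\bar A$, and let $r>0$. Assume that for each nonzero vector $(n_\nu)$ of nonnegative integers,*

$$\sum_\nu A_{\mu\nu}n_\nu\le-r\sum_\nu n_\nu\quad\text{for some }\mu\text{ with }n_\mu>0. \tag{2.10}$$

*Let some of the indices $j\in[0,K)$ carry a label $\nu(j)\in\{1,\dots,N\}$, and let $b(p,q)$ count the labelled indices in $[p,q)$. Let $M\ge1$ and $\Delta\ge0$. Suppose that the numbers $w_\mu(j)\in[-\infty,\infty)$ and $W(j)=\max_\mu w_\mu(j)$ satisfy:*

(i) *$w_\mu(j+1)\le w_\mu(j)+A_{\mu,\nu(j)}$ if $j$ is labelled, and $w_\mu(j+1)\le w_\mu(j)$ otherwise;*

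(ii) *for each labelled $j$ there is $i\ge0$ with $j-M\le i\le j$ and $W(i)\le w_{\nu(j)}(i)+\Delta$.*

*Then, for $0<\delta<1$ and $0\le q\le K$,*

$$W(q)\le W(0)-(1-\delta)\,r\,b(0,q)+(\Delta+4\bar AM)\Big(1+\frac{2N\bar A}{\delta r}\Big)^N. \tag{2.11}$$

**Proof.** By (2.10), $r\le\bar A$. Put $\gamma=\delta r/N$, $B_0=0$, and

$$R_s=2M+B_{s-1}/\gamma,\qquad B_s=\Delta+2\bar AR_s\qquad(s\ge1).$$

Then $B_N$ is at most the last term of (2.11). It therefore suffices to prove that

$$W(q)\le W(p)-(r-s\gamma)\,b(p,q)+B_s \tag{2.12}$$

whenever at most $s$ different labels occur in $[p,q)$. We use induction on $s$ and, for fixed $s$, on $q-p$. If no index is labelled, (2.12) follows from (i). This covers $s=0$ and $q=p$.

Otherwise, apply (2.10) to the numbers of occurrences of the labels in $[p,q)$, and let $\mu$ be the resulting label. Let $j$ be the last index in $[p,q)$ with label $\mu$, and put $t=b(j+1,q)$.

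Suppose first that $\gamma t>B_{s-1}$. At most $s-1$ labels occur in $[j+1,q)$, so

$$W(q)\le W(j+1)-(r-(s-1)\gamma)t+B_{s-1}\le W(j+1)-(r-s\gamma)t.$$

Since $t>0$, the interval $[p,j+1)$ is shorter than $[p,q)$. Applying (2.12) to it gives the claim.

Suppose next that $\gamma t\le B_{s-1}$. Take $i$ from (ii), and put $i'=\max\{i,p\}$. Then $b(i',q)\le M+1+t\le R_s$. If $i\ge p$, then (i), (ii) and the choice of $\mu$ give

$$W(i')\le\Delta+w_\mu(i)\le W(p)-r\,b(p,q)+\Delta+\bar AR_s,$$

because at most $R_s$ terms of the sum in (2.10) come from $[i,q)$. If $i<p$, then $i'=p$ and $r\,b(p,q)\le\bar AR_s$, so the same bound on $W(i')$ holds. Finally, $W(q)\le W(i')+\bar AR_s$ by (i). This proves (2.12). □

We now consider the linear recurrence

$$u_{j+1}=(I-\alpha_jH)u_j,\qquad \alpha_j>0,\quad 0\le j<K. \tag{2.13}$$

An index $j$ is *$(\epsilon,M)$-certified* if there is $i\ge0$ with

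$$j-M\le i\le j,\qquad u_i\ne0,\qquad \|(I-\alpha_jH)u_i\|\le\epsilon\|u_i\|. \tag{2.14}$$

For a quadratic, with $u_j=g_j$, the indices counted in (2.9) are $(\epsilon,\overline M)$-certified by (2.7). Define

$$\phi_\sigma(w)=|1-w|+\sigma w,\qquad w\ge0.$$

**Lemma 3.** *Let $0<\epsilon<\sigma<1$, $0<\delta<1$ and $r>0$, and let $S\subset(0,\infty)$ be compact. Assume that some probability measure $\omega$ on $[0,\infty)$ satisfies*

$$\int\log\phi_\sigma(t\xi)\,d\omega(\xi)\le-r\quad\text{for all }t\in S. \tag{2.15}$$

*Let $J$ be a set of $(\epsilon,M)$-certified indices, $M\ge1$, whose stepsizes lie in $S$. For $j\notin J$, let $h_j\ge0$ be such that $|1-\alpha_j\lambda|\le e^{h_j}$ at all points $\lambda\le2/\min S$ of the spectrum. Then there is $i\in[0,K]$ such that $[i,K)$ contains at most $M+1$ members of $J$ and*

$$\log\|u_i\|\le\log\|u_0\|-(1-\delta)\,r\,|J|+BM+\sum_{j\notin J}h_j. \tag{2.16}$$

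*The constant $B$ depends only on $\epsilon,\sigma,\delta,r$ and $\max S/\min S$.*

**Proof.** If $J$ is empty, take $i=0$. Otherwise choose $\epsilon'\in(\epsilon,\sigma)$ and $\chi>1$ with

$$1-\sigma\le(1-\epsilon')\chi^{-2},\qquad(1+\epsilon')\chi^2\le1+\sigma.$$

Partition $S$ into nonempty sets $S_1,\dots,S_N$, in each of which any two elements have ratio at most $\chi$. We can do so with $N$ bounded in terms of $\chi$ and $\max S/\min S$. Give $j\in J$ the label $\nu$ for which $\alpha_j\in S_\nu$. Choose $t_\mu\in S_\mu$, and let $\Pi_\mu$ be the spectral projection of $H$ for the interval

$$E_\mu=\{\lambda:(1-\epsilon')/\chi\le t_\mu\lambda\le(1+\epsilon')\chi\}\subset(0,2/\min S].$$

These intervals may overlap and need not cover the spectrum. We apply Lemma 2 with

$$A_{\mu\nu}=\log\phi_\sigma(t_\nu/t_\mu),\qquad w_\mu(j)=\log\|\Pi_\mu u_j\|-\sum_{l<j,\ l\notin J}h_l.$$

The entries $A_{\mu\nu}$ lie between $\log\sigma$ and $\log(2\max S/\min S)$.

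If $\lambda\in E_\mu$ and $\alpha\in S_\nu$, then $\alpha\lambda=(t_\nu/t_\mu)\zeta$ with $|\zeta-1|\le\sigma$. Hence $|1-\alpha\lambda|\le\phi_\sigma(t_\nu/t_\mu)$. Together with the definition of $h_j$, this gives (i).

Let $j\in J$ have label $\nu$, and take $i$ from (2.14). Since $|1-\alpha_j\lambda|>\epsilon'$ outside $E_\nu$, we have $\epsilon'\|(I-\Pi_\nu)u_i\|\le\epsilon\|u_i\|$. Therefore

$$\|\Pi_\nu u_i\|\ge e^{-\Delta}\|u_i\|,\qquad e^{-2\Delta}:=1-(\epsilon/\epsilon')^2, \tag{2.17}$$

which gives (ii).

To verify (2.10), consider

$$F(\xi)=\sum_\nu n_\nu\log\phi_\sigma(t_\nu\xi),\qquad\xi\ge0.$$

By (2.15), $\inf F\le-r\sum n_\nu<0=F(0)$. The points $1/t_\nu$ with $n_\nu>0$ divide $[0,\infty)$ into intervals. On each of them, $F$ is a sum of logarithms of positive affine functions, so it is concave. On the last interval it is increasing. Thus $F$ attains its minimum at a point $1/t_\mu$ with $n_\mu>0$. Since $F(1/t_\mu)=\sum_\nu A_{\mu\nu}n_\nu$, condition (2.10) holds.

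Finally, let $i$ be the index in (2.14) for the last member of $J$. Then $b(0,i)\ge|J|-M-1$ and $W(0)\le\log\|u_0\|$. Combining (2.11) for $q=i$ with (2.17) yields (2.16). □

## 3 The adaptive CBB method for convex quadratic programming

In this section,

$$f(x)=\tfrac12(x-x^*)^{\mathsf T}H(x-x^*), \tag{3.18}$$

so the gradients satisfy (2.13). Different choices of $\omega$ in Lemma 3 give an asymptotic rate and a complexity bound. An average over the two spectral endpoints plays a related role for the BB method in [20].

### 3.1. Asymptotic behavior

**Lemma 4.** *Let the compact set $E\subset(0,\infty)$ contain the spectrum of $H$, and let $\Gamma\ge1$. In* (2.13)*, let $J$ be a set of $(\epsilon,M)$-certified indices, where $M\ge1$ is an integer. Assume that $\|I-\alpha_jH\|\le\Gamma$ for all $j$, and that $\|I-\alpha_jH\|\le1$ for all $j\ge M$ outside $J$.*

(a) *If $\rho(E)<\rho<1$, there are positive $\epsilon_0$ and $C$, depending only on $E$, $\rho$ and $\Gamma$, such that $\epsilon\le\epsilon_0$ implies*

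$$\|u_K\|\le C^M\rho^{|J|}\|u_0\|.$$

(b) *If $E$ consists of $d$ points, there are positive $\epsilon_0$ and $C$, depending only on $E$ and $\Gamma$, such that $\epsilon\le\epsilon_0$ implies*

$$\|u_K\|\le\epsilon^{\,3|J|/(4d)-CM}\|u_0\|.$$

**Proof.** For $j\notin J$, put $h_j=\log\Gamma$ if $j<M$ and $h_j=0$ otherwise.

(a) Choose $\rho_1\in(\rho(E),\rho)$. By (1.6), there are $m\ge1$ and complex numbers $\xi_1,\dots,\xi_m$ with

$$\prod_{l=1}^m|1-t\xi_l|<\rho_1^m\quad\text{for all }t\in E^{-1}.$$

Replacing $\xi_l$ by $\max\{\operatorname{Re}\xi_l,0\}$ increases no factor, so we may assume $\xi_l\ge0$. By compactness, for small $\sigma\in(0,1)$ we have $\prod_l\phi_\sigma(t\xi_l)\le\rho_1^m$ on

$$S=\{t:|1-t\lambda|\le\sigma\text{ for some }\lambda\in E\}.$$

Thus the average of the point masses at $\xi_1,\dots,\xi_m$ satisfies (2.15) with $r=-\log\rho_1$. Put $\epsilon_0=\sigma/2$. The members of $J$ are $(\epsilon_0,M)$-certified, and their stepsizes lie in $S$ by (2.14) and the spectral theorem. Apply Lemma 3 with tolerance $\epsilon_0$ and with $\delta$ given by $\rho_1^{1-\delta}=\rho$. The index $i$ that it provides satisfies $\|u_K\|\le\Gamma^{2M+1}\|u_i\|$, and (a) follows.

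(b) Let $E=\{\lambda_1,\dots,\lambda_d\}$, with spectral projections $\Pi_\mu$. Each $j\in J$ satisfies $|1-\alpha_j\lambda_\nu|\le\epsilon$ for some $\nu$, which we take as its label. For small $\epsilon$, we have $|1-\alpha_j\lambda_\mu|\ge2\epsilon$ for $\mu\ne\nu$. Hence $\|\Pi_\nu u_i\|^2\ge\frac34\|u_i\|^2$ for the index $i$ in (2.14).

Define $w_\mu(j)$ as in the proof of Lemma 3. Conditions (i) and (ii) of Lemma 2 hold with $\Delta=1$, $A_{\mu\mu}=\log\epsilon$, and $A_{\mu\nu}=\log\Gamma$ for $\mu\ne\nu$. For small $\epsilon$ we may take $\bar A=\log(1/\epsilon)$, and a most frequent label satisfies (2.10) with $r=\frac7{8d}\log(1/\epsilon)$. The ratio $\bar A/r$ does not depend on $\epsilon$. Now use (2.11) with $\delta=1/7$, together with $\|u_K\|\le\sqrt d\,\max_\mu\|\Pi_\mu u_K\|$. □

**Theorem 1.** *Let $E\subset(0,\infty)$ be compact, $\bar\alpha\le1/\max E$, and $\rho(E)<\rho<1$. There are positive constants $\epsilon_0$, $c$ and $C$, depending only on $E$, $\rho$ and $\bar\alpha$, with the following property. If $\epsilon\le\epsilon_0$ and $\overline M\ge c\epsilon^{-2}$, then for every quadratic* (3.18) *with spectrum in $E$ and every $x_0$, the iterates of* C1–C3 *satisfy*

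$$\|g_k\|\le C^{\overline M}\rho^k\|g_0\|,\qquad k\ge0.$$

**Proof.** All stepsizes are at most $1/\min E$, so Lemma 4(a) applies with $\Gamma=\max E/\min E$ and with some $\rho'\in(\rho(E),\rho)$ in place of $\rho$. In a block of default iterations, the test fails at each iteration except possibly the last. By Lemma 1(a), we may take $T=1+1/(\epsilon^2\bar\alpha\min E)$ in (2.9). For $c$ large enough, $(\rho')^{\overline M/(\overline M+T)}\le\rho$, and the estimate follows. □

### 3.2. Comparison with conjugate gradients

The conjugate gradient method has convergence factor at most $\rho(E)$ from every starting point. No Krylov method can guarantee a smaller factor, so the bound $\rho(E)$ in Theorem 1 cannot be lowered. This is essentially classical (see [17]), and we include a short proof.

**Proposition 1.** *Let $E$ be the spectrum of $H$. There is $g_0\neq0$ such that*

$$\liminf_{k\to\infty}\|P_k(H)g_0\|^{1/k}\ge\rho(E)$$

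*for every sequence of polynomials with $\deg P_k\le k$ and $P_k(0)=1$.*

**Proof.** If $E$ is finite, then $\rho(E)=0$. Otherwise, for each $k\ge1$ choose $k+1$ points of $E$ that maximize the modulus of the Vandermonde determinant. Their Lagrange basis polynomials are bounded by $1$ on $E$. The bound $2$ remains valid when the points vary in sufficiently small disjoint neighborhoods $U_{k,0},\dots,U_{k,k}$. Hence $\max_E|P|\le2\sum_i\inf_{U_{k,i}}|P|$ whenever $\deg P\le k$.

Let $m_{k,i}$ be the spectral measure of a unit vector in the spectral subspace of $U_{k,i}$. The finite measure $\sum_{k,i}(k+1)^{-3}m_{k,i}$ is absolutely continuous with respect to the maximal spectral type of $H$. It is therefore the spectral measure of some vector $g_0$. For this vector,

$$\|P(H)g_0\|^2\ge(k+1)^{-3}\sum_i\inf_{U_{k,i}}|P|^2\ge\frac{\max_E|P|^2}{4(k+1)^4},$$

and the claim follows from (1.5). □

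### 3.3. Complexity for a fixed threshold

The constant in Theorem 1 can be very large. We now obtain a bound with explicit dependence on the condition number, for a fixed $\beta$. For this we use a long default stepsize and allow short BB stepsizes to be reused more often than long ones.

For $0\le\sigma<1$ and $0<a<1$, define

$$\mathcal I(\sigma,a)=\int_0^\infty\frac{\log\phi_\sigma(w)}{w^{a+1}}\,dw.$$

The integrand is negative for $w<w_0=2/(1+\sigma)$ and positive for $w>w_0$. Hence $w_0^a\,\mathcal I(\sigma,a)$ decreases strictly from $+\infty$ to $-\infty$ as $a$ goes from $0$ to $1$. Let $a(\sigma)$ be its zero. This zero depends continuously on $\sigma$, because $\mathcal I$ does. Since $\mathcal I(0,a)=(\pi/a)\cot\pi a$, we have $a(\epsilon)\to1/2$ as $\beta\to1$.

Expanding the logarithm on $(0,1)$ and on $(1,\infty)$ gives

$$\mathcal I(\sigma,a)=\frac{\log(1+\sigma)}a+\frac1{a^2}-\sum_{k\ge1}\frac{(1-\sigma)^k}{k(k-a)}-\sum_{k\ge1}\frac{(1+\sigma)^{-k}}{k(k+a)}.$$

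The value $\beta=0.95$ used in [7, Sect. 4.1] corresponds to $\epsilon<1/3$. Keeping two terms of each series, we obtain

$$\mathcal I(\epsilon,\tfrac23)\le\mathcal I(\tfrac13,\tfrac23)<\tfrac32\log\tfrac43+\tfrac94-2-\tfrac16-\tfrac9{20}-\tfrac{27}{256}<0.$$

Thus $a(\epsilon)<2/3$ when $\beta=0.95$.

**Theorem 2.** *Let $0<\epsilon<1$ and $a(\epsilon)<a<1$. There is a constant $C$, depending only on $\epsilon$ and $a$, with the following property. Let the spectrum of $H$ lie in $[1/\bar\alpha,\kappa/\bar\alpha]$, where $\kappa\ge3$, and let $M\ge C\log^3\kappa$. Apply* C1–C3 *to* (3.18)*, giving a cycle that begins with the stepsize $\alpha$ the cap $\lceil M(\bar\alpha/\alpha)^a\rceil$. Then, for every $x_0$ and every $\tau\in(0,1)$, we have $\|g_k\|\le\tau\|g_0\|$ for some*

$$k\le C\kappa^a\big(M+\log(1/\tau)\big).$$

**Proof.** By scaling, we may assume $\bar\alpha=1$. Below, $c$ denotes a generic positive constant depending only on $\epsilon$ and $a$. Choose $\sigma\in(\epsilon,1)$ and $a'$ with $a(\sigma)<a'<a$. Since $\mathcal I(\sigma,a')<0$, there is $z_0>0$ such that

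$$\int_z^\infty\frac{\log\phi_\sigma(w)}{w^{a'+1}}\,dw\le\tfrac12\,\mathcal I(\sigma,a')\quad\text{for }0<z\le z_0.$$

Let $R\ge2$ and $i\ge0$. Let $\omega$ be the probability measure on $[z_0R^i,\infty)$ with density proportional to $\xi^{-a'-1}$. For $t\in[R^{-i-1},R^{-i}]$ and $z=z_0R^it$,

$$\int\log\phi_\sigma(t\xi)\,d\omega(\xi)=a'z^{a'}\int_z^\infty\frac{\log\phi_\sigma(w)}{w^{a'+1}}\,dw\le-r,$$

where $r=\frac12a'z_0^{a'}|\mathcal I(\sigma,a')|\,R^{-a'}$. Because $a'<a$, we can fix $R$ so large that

$$3\log R\sum_{s\ge1}sR^{-sa}\le r/4. \tag{3.19}$$

Suppose that $\|g_j\|>\tau\|g_0\|$ for all $j\le K$. Among the first $K$ iterations, let $n_*$ count those that belong to the first cycle or receive their stepsize from C3. The others use BB stepsizes, which lie in $[1/\kappa,1]$. Let $n_i$ count those with stepsize in the band $(R^{-i-1},R^{-i}]$, where $0\le i\le\log\kappa/\log R$, and put $v=\max_in_iR^{-ia}$.

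We apply Lemma 3 to the iterations of band $i$, with $S=[R^{-i-1},R^{-i}]$ and $\delta=1/2$. They are $(\epsilon,2MR^{(i+1)a})$-certified. Only spectral points $\lambda\le2R^{i+1}$ enter the definition of $h_j$. Hence we may take $h_j=0$ in the bands $l>i$, $h_j=3(i-l)\log R$ in the bands $l<i$, and $h_j=\log\kappa$ for the remaining $n_*$ iterations. By (2.16),

$$\frac r2\,n_i\le\log\frac1\tau+n_*\log\kappa+2BMR^{(i+1)a}+3\log R\sum_{l<i}(i-l)\,n_l,$$

where $B$ does not depend on $i$. Divide by $R^{ia}$, maximize over $i$, and use (3.19). This gives

$$v\le c\,\big(\log(1/\tau)+M+n_*\log\kappa\big). \tag{3.20}$$

A cycle in band $i$ that reaches its cap contributes at least $MR^{ia}$ to $n_i$. So each band has at most $v/M$ such cycles. By Lemma 1(b), the first cycle and each block of default iterations have length at most $c\log\kappa$. Therefore

$$n_*\le c\,(1+vM^{-1}\log\kappa)\log\kappa. \tag{3.21}$$

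Substitute (3.21) into (3.20). If $M\ge C\log^3\kappa$ with $C$ large, the term containing $v$ can be absorbed on the left. Both $v$ and $n_*$ are then at most $c(M+\log(1/\tau))$. Finally, $K=n_*+\sum_in_i\le n_*+c\kappa^av$. □

## 4 Superlinear convergence

### 4.1. Local convergence

In this subsection, $f$ is twice continuously differentiable near a stationary point $x^*$. We assume that $H=\nabla^2f(x^*)$ has spectrum $E\subset(0,\infty)$ and that $\bar\alpha\lambda_{\max}\le1$. A finite set $E$ is called *midpoint-free* if none of its points is the mean of two others. Almost every symmetric matrix has a midpoint-free spectrum.

Choose a closed ball $\mathcal B$ centered at $x^*$ on which $\Lambda_1I\preceq\nabla^2f\preceq\Lambda_2I$ with $\Lambda_1>0$. Then

$$\Lambda_1\|x-x^*\|\le\|\nabla f(x)\|\le\Lambda_2\|x-x^*\|,\qquad x\in\mathcal B. \tag{4.22}$$

Fix $\hat\alpha\ge1/\Lambda_1$, and put $\Gamma=1+\hat\alpha\Lambda_2\ge2$.

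Consider $K\ge1$ consecutive iterations with fixed $\epsilon$ and $\overline M$, renumbered from $0$. They may start in the middle of a cycle. Let $\mathcal B'$ be the closed ball with center $x^*$ and radius $\Gamma^K\|x_0-x^*\|$. We call these iterations a *local run* if

$$\alpha_0\le\hat\alpha,\qquad\mathcal B'\subset\mathcal B,\qquad\eta:=\hat\alpha\sup_{x\in\mathcal B'}\|\nabla^2f(x)-H\|\le(\epsilon/\Gamma)^{8K}. \tag{4.23}$$

As in [7, 16], we compare the iterates with those for the quadratic model. Our cycle rule is discontinuous, so the model is not allowed to choose its own stepsizes. It is driven by the stepsizes of the nonlinear iteration.

**Lemma 5.** *In each of the following statements, $\epsilon_1$, $c_1$ and $c_2$ are suitable positive constants that do not depend on the run.*

(a) *Let $\rho(E)<\rho<1$. Every local run with $\epsilon\le\epsilon_1$, $\overline M\ge c_1\epsilon^{-2}$ and $K\ge c_1\overline M$ satisfies $\|g_K\|\le\rho^K\|g_0\|$.*

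(b) *Let $E$ consist of $d$ points. Every local run with $\epsilon\le\epsilon_1$, $\overline M\ge c_1\log(1/\epsilon)$ and $K\ge c_1\overline M$ satisfies $\|g_K\|\le\epsilon^{K/(2d)}\|g_0\|$.*

(c) *Let $E$ be finite and midpoint-free. Let $\alpha$ be either $\bar\alpha$ or a stepsize produced by* C1 *in some local run with tolerance at most $\epsilon_1$. In a local run with $\epsilon\le\epsilon_1$, the test* (1.4) *fails at no more than $c_2\log(1/\epsilon)$ consecutive iterations with stepsize $\alpha$.*

**Proof.** By induction and (4.22), a local run has $\|x_j-x^*\|\le\Gamma^j\|x_0-x^*\|$ and $\alpha_j\le\hat\alpha$ for $j\le K$. Let $H_j$ be the mean of $\nabla^2f$ over the segment from $x_j$ to $x_{j+1}$. Then

$$y_j=H_js_j,\qquad g_{j+1}=(I-\alpha_jH_j)g_j,\qquad\hat\alpha\|H_j-H\|\le\eta,$$

and $\|g_{j+1}\|\le\Gamma\|g_j\|$. Define $u_j$ by (2.13), with $u_0=g_0$ and the same stepsizes. Induction gives

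$$\|g_j-u_j\|\le j\eta\,\Gamma^{j-1}\|g_0\|. \tag{4.24}$$

Put $\theta=(\epsilon/(2\Gamma))^K$ and $\zeta=K\eta\Gamma^K/\theta$. Since $12K\le\Gamma^{K+3}$, condition (4.23) implies $12\Gamma\zeta\le\epsilon$.

Suppose that $j<K$ and $\|g_j\|\ge\theta\|g_0\|$. By (4.24), $\|g_j-u_j\|\le\zeta\|g_j\|$. So $u_j\ne0$, and the unit vectors along $g_j$ and $u_j$ differ by at most $2\zeta$. Because $s_j$ is parallel to $g_j$, we obtain, for $0<t\le\hat\alpha$,

$$\left|\frac{\|s_j-ty_j\|}{\|s_j\|}-\frac{\|(I-tH)u_j\|}{\|u_j\|}\right|\le\eta+2\Gamma\zeta\le\frac\epsilon4. \tag{4.25}$$

We first bound the number of consecutive failures of (1.4) with a common stepsize $\alpha$. Restart the comparison at the first of these iterations, keeping $\eta$, $\theta$ and $\zeta$. Since $s_j-\alpha y_j=-\alpha g_{j+1}$, a failure and (2.8) imply $\|g_{j+1}\|>(\epsilon/2)\|g_j\|$. Hence (4.25) applies at all these iterations. If one of the corresponding $u_j$ were $(\epsilon/4)$-aligned, then (4.25) and (2.8) would show that the test holds. Thus the number of failures obeys the bounds of Lemma 1, with $\epsilon/4$ in place of $\epsilon$.

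In particular, (2.9) holds with $T=O(\epsilon^{-2})$. If $E$ is finite, the numbers $1-\bar\alpha\lambda$, $\lambda\in E$, are nonnegative and distinct. So $\bar\alpha$ is separating, and (2.9) holds with $T=O(\log(1/\epsilon))$.

We return to the comparison started at index $0$. If $\|g_j\|<\theta\|g_0\|$ for some $j<K$, then $\|g_K\|\le\epsilon^K\|g_0\|$, which is enough for (a) and (b). Otherwise, (2.7) and (4.25) show that the indices counted in (2.9) are $(2\epsilon,\overline M)$-certified for the sequence $u_j$. Lemma 4 then applies, and (4.24) gives

$$\|g_K\|\le\|u_K\|+\epsilon^K\|g_0\|. \tag{4.26}$$

(a) Choose $\rho(E)<\rho'<\rho''<\rho$. For small $\epsilon_1$ and large $c_1$, Lemma 4(a) with factor $\rho'$ and (2.9) give $\|u_K\|\le C^{\overline M}(\rho'')^K\|u_0\|$, where $C$ does not depend on $c_1$. If also $\epsilon_1\le\rho''$ and $c_1$ is large enough, then (4.26) and $K\ge c_1\overline M$ give the claim.

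(b) For large $c_1$ we have $\overline M\ge8T$, so $|J|\ge\frac89K-\overline M$. Lemma 4(b) gives

$$\|u_K\|\le(2\epsilon)^{2K/(3d)-(C+1)\overline M}\|u_0\|\le(2\epsilon)^{3K/(5d)}\|u_0\|,$$

after a further increase of $c_1$. For small $\epsilon_1$, the claim follows from (4.26).

(c) If $\alpha$ is the reciprocal of a point of $E$, the numbers $|1-\alpha\lambda|$, $\lambda\in E$, are distinct because $E$ is midpoint-free. By continuity, there are $\gamma>1$ and $\epsilon_1>0$ such that $\bar\alpha$ and every $\alpha$ with $\min_{\lambda\in E}|1-\alpha\lambda|\le2\epsilon_1$ are $\gamma$-separating. A stepsize produced by C1 in a local run is of this kind, since (2.7) gives $\|(I-\alpha H)s_j\|\le(\epsilon+\eta)\|s_j\|\le2\epsilon\|s_j\|$. The claim follows from the bound on consecutive failures and Lemma 1(c). □

**Theorem 3.** *Under the assumptions of this subsection, each of the following holds for suitable positive constants $\epsilon_1$ and $c_1$.*

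(a) *Let $\rho(E)<\rho<1$. If $\epsilon\le\epsilon_1$ and $\overline M\ge c_1\epsilon^{-2}$, there are a constant $C$ and a neighborhood of $x^*$ such that, from every $x_0$ in it, the iterates of* C1–C3 *satisfy*

$$\|x_k-x^*\|\le C\rho^k\|x_0-x^*\|,\qquad k\ge0.$$

(b) *Let $E$ consist of $d$ points. If $\epsilon\le\epsilon_1$ and $\overline M\ge c_1\log(1/\epsilon)$, the same conclusion holds with $\rho=\epsilon^{1/(2d)}$. If $E$ is also midpoint-free, then* C3 *is never invoked.*

**Proof.** Take the constants of Lemma 5, with $c_1\ge1$, and fix $K=\lceil c_1\overline M\rceil$. By (4.22) and the continuity of $\nabla^2f$, there is $\delta>0$ with the following property: any $K$ iterations that start in $\mathcal B$, with gradient norm at most $\delta$ and stepsize at most $\hat\alpha$, form a local run. Let $x_0\in\mathcal B$ and $\|g_0\|\le\Gamma^{-K}\delta$. Repeated use of Lemma 5 gives

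$$\|g_{iK+j}\|\le\Gamma^j\rho^{iK}\|g_0\|\le\delta,\qquad i\ge0,\quad0\le j<K,$$

with all iterates in $\mathcal B$. The error bounds follow from (4.22).

In the midpoint-free case, take also $c_1>c_2$. Each cycle starts a local run. Invoking C3 would require $\overline M>c_2\log(1/\epsilon)$ consecutive failures with the first stepsize of the cycle, contrary to Lemma 5(c). □

Thus, for a generic Hessian in $\Re^n$ and a short first step, the cycle rule of [7] needs no modification. With a large enough cap, its local convergence factor tends to zero as $\beta\to1$.

### 4.2. Nonmonotone globalization and superlinear convergence

We now let $\epsilon$ decrease with the gradient. For global convergence we use a watchdog test, a device applied to the BB method by Grippo and Sciandrone [11]. Fix $\alpha_{\max}\ge\bar\alpha$ and one of the two schedules

$$\epsilon(\ell)=\ell^{-1/5}, \tag{4.27}$$

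$$\epsilon(\ell)=\exp(-\ell^{\,p}),\qquad0<p<1/2. \tag{4.28}$$

The iterations are grouped into stages. Stage $i$ starts at $z_i$, where $z_0=x_0$.

**One stage of the global method**

G1. Set $\ell_i=\max\{2,\log(1/\|\nabla f(z_i)\|)\}$ and
$$\epsilon=\epsilon(\ell_i),\qquad\overline M=\overline M_i=\lceil\sqrt{\ell_i}\,\rceil,\qquad K_i=\lceil\sqrt{\ell_i}\,\log\ell_i\rceil.$$
If the current stepsize exceeds $\alpha_{\max}$, begin a new cycle with the stepsize $\bar\alpha$.

G2. Continue the iteration C1–C3 for $K_i$ steps, arriving at a point $z$.

G3. If $f(z)\le f(z_i)-\frac{\bar\alpha}4\|\nabla f(z_i)\|^2$, set $z_{i+1}=z$. Otherwise set $z_{i+1}=z_i-\bar\alpha\nabla f(z_i)$, and begin a new cycle with the stepsize $\bar\alpha$.

We write $x_k$ for the complete sequence of iterates, including those inside the stages.

**Theorem 4.** *Let $f$ be bounded below, let $\nabla f$ be Lipschitz continuous with constant $L$, and let $\bar\alpha\le1/L$. From any $x_0$, the method* G1–G3 *either stops at a stationary point or satisfies $\nabla f(z_i)\to0$.*

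*In the latter case, suppose that $\{z_i\}$ has a norm cluster point $x^*$ near which $\nabla^2f$ exists and is Hölder continuous, and that $\nabla^2f(x^*)$ has spectrum $E\subset(0,\infty)$. Then the following hold.*

(a) *With the schedule* (4.27)*,*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(E).$$
*In particular, convergence is R-superlinear if $X=\Re^n$, or if $\nabla^2f(x^*)$ is a compact perturbation of a multiple of the identity.*

(b) *If $E$ is finite and the schedule is* (4.28)*, there is $c>0$ such that, for all large $k$,*
$$\|x_k-x^*\|\le\exp\big(-c\,k^{1/(1-p)}\big).$$

(c) *If $E$ is finite and midpoint-free and $\alpha_{\max}>1/\min E$, then with either schedule,* C3 *and the resets in* G1 *and* G3 *occur only finitely often.*

**Proof.** A step of size $\bar\alpha$ from $z_i$ decreases $f$ by at least $\frac{\bar\alpha}2\|\nabla f(z_i)\|^2$. Hence both alternatives in G3 give

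$$f(z_{i+1})\le f(z_i)-\tfrac{\bar\alpha}4\|\nabla f(z_i)\|^2.$$

It follows that $\nabla f(z_i)\to0$ and $\ell_i\to\infty$. The cluster point $x^*$ is therefore stationary. Since $\lambda_{\max}\le L$, Section 4.1 applies, and we take $\hat\alpha=\max\{\alpha_{\max},1/\Lambda_1\}$.

Suppose that $z_i\in\mathcal B$ and that $\ell_i$ is large. For both schedules,

$$K_i\log(\Gamma/\epsilon(\ell_i))=o(\ell_i).$$

By (4.22), the ball $\mathcal B'$ for stage $i$ has radius at most $\Gamma^{K_i}e^{-\ell_i}/\Lambda_1\le e^{-\ell_i/2}$. Hölder continuity gives $\eta\le e^{-c\ell_i}$ for a fixed $c>0$. So (4.23) holds, and the stage is a local run.

Moreover, $K_i/\overline M_i\to\infty$ and $\overline M_i/\log(1/\epsilon(\ell_i))\to\infty$. For the schedule (4.27) we also have $\overline M_i\,\epsilon(\ell_i)^2\to\infty$. Thus Lemma 5(a) applies in case (a), and Lemma 5(b) applies in case (b). In both cases the point $z$ in G2 lies in $\mathcal B$, and $\|\nabla f(z)\|\le\rho_0^{K_i}\|\nabla f(z_i)\|$ for a fixed $\rho_0<1$.

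Strong convexity on $\mathcal B$ gives $f(z)-f(x^*)\le\|\nabla f(z)\|^2/(2\Lambda_1)$. The point $z_i-\bar\alpha\nabla f(z_i)$ also lies in $\mathcal B$, so $f(z_i)-f(x^*)\ge\frac{\bar\alpha}2\|\nabla f(z_i)\|^2$. Since $K_i$ is large, G3 accepts $z$. We conclude that $z_{i+1}\in\mathcal B$ and $\ell_{i+1}>\ell_i$.

Because $x^*$ is a cluster point, this argument applies to some stage, and by induction to all later ones. Let $k_i$ be the iteration index of $z_i$. For large $i$ we have $k_{i+1}=k_i+K_i$ and

$$\log(1/\|g_k\|)\ge\ell_i-K_i\log\Gamma=(1-o(1))\,\ell_i,\qquad k_i\le k\le k_{i+1}. \tag{4.29}$$

(a) Fix $\rho\in(\rho(E),1)$. For large $i$, Lemma 5(a) gives $\ell_{i+1}\ge\ell_i+K_i\log(1/\rho)$. Summing, and using $K_i=o(\ell_i)$, we get

$$k_{i+1}\le(1+o(1))\,\ell_i/\log(1/\rho).$$

With (4.29) and (4.22), this shows that $\limsup\|x_k-x^*\|^{1/k}\le\rho$. Now let $\rho$ decrease to $\rho(E)$. In the two special cases, $E$ is countable, so $\rho(E)=0$.

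(b) Let $E$ have $d$ points. Lemma 5(b) gives $\ell_{i+1}\ge\ell_i+K_i\ell_i^p/(2d)$, and the last term is at most $\ell_i$ for large $i$. By the mean value theorem,

$$\ell_{i+1}^{1-p}-\ell_i^{1-p}\ge\frac{1-p}{2^{p+1}d}\,K_i.$$

Summing, and using $K_i=o(\ell_i^{1-p})$, we get $k_{i+1}=O(\ell_i^{1-p})$. The bound follows from (4.29) and (4.22).

(c) We have seen that G3 eventually accepts. Put $T_i=c_2\log(1/\epsilon(\ell_i))$. For large $i$, we have $T_i\le T_{i+1}$, $2T_i<\overline M_i$ and $K_i>\overline M_i+T_i$. By Lemma 5(c) with $\alpha=\bar\alpha$, the test (1.4) is passed in every late stage.

Consider a cycle begun by C1 in such a stage $i$. Its stepsize is less than $\alpha_{\max}$, because $\nabla^2f$ tends to $H$ along the iteration segments. So G1 does not reset it. By Lemma 5(c), the test fails with this stepsize at most $T_i$ times in stage $i$, and at most $T_{i+1}$ times in stage $i+1$. Hence the cycle is ended by C1 before it reaches the cap, and the same argument applies to the next cycle. □

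If $f$ is strongly convex, then $\nabla f(z_i)\to0$ forces $z_i$ to converge to the minimizer. For strongly convex functions with the stated smoothness, the conclusions of Theorem 4 therefore hold from every starting point.

## 5 Conclusion and discussion

The angle test of [7] was introduced as a heuristic for choosing the cycle length. We have shown that, combined with a default stepsize and a sufficiently large cap, it moves the worst-case factor of BB stepsizes from that of steepest descent arbitrarily close to that of conjugate gradients. When the test is tightened gradually, the method is R-superlinear at every nondegenerate minimizer in $\Re^n$ with Hölder continuous Hessian. For generic Hessians and a large enough $\alpha_{\max}$, the tail of the iteration consists only of reused BB stepsizes.

The results assume exact arithmetic. The caps and constants in the proofs are far larger than the caps used in [7], the gradient may grow considerably within a cycle, and we make no claim about practical performance. The conjecture of [7] on a fixed cycle length is not addressed here.

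Two questions remain open. The exponent $1/(1-p)$ in Theorem 4(b) can be any number in $(1,2)$, but we do not know whether a rule of this kind can be doubly exponential from every starting point. We also do not know whether C3 can be dropped when the spectrum is infinite or is not midpoint-free.
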